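# Dynamic Consistency Turns Bias into Regret: Sharp Bounds for Policy Choice with Many Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and Park (2026) axiomatize dynamically consistent criteria in which one data-dependent set of beliefs governs choice from every menu. We ask how much ex ante regret these criteria must incur. A decision maker chooses between the status quo and a reform whose payoff is a signed, weighted average of $m$ bounded site effects, less a known cost. Her beliefs may depend arbitrarily on the data, but not on the reform. Suppose the sites yield independent data from a common model, and let $b$ be the smallest maximum bias of a single-site estimator that respects the bounds. As $m\to\infty$, the best attainable worst-case regret, over reforms and states, is $b$ without randomization and $b/2$ under randomized as-if minimax regret. Randomizing against general sets of priors can beat $b/2$, but only by a universal constant factor. With Gaussian data $b>0$, whereas minimax regret vanishes. In an experiment with $N$ subjects, $d$ uniformly distributed covariates and $\alpha$-smooth effects, dynamic consistency slows the regret rate from $N^{-1/2}$ to $N^{-\alpha/(2\alpha+d)}$.

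## 1 Introduction

In the tradition of Wald (1950), a decision rule is judged by its performance across all the samples that might occur. Lim and Park (2026) show that a decision maker (DM) may want to abandon a minimax regret rule once she sees the sample that did occur. Their remedy attaches a set of beliefs $\mathcal Q_z$ to each data realization $z$, and has the DM minimize worst-case loss or regret over that set. Their representation theorems deliver a single correspondence $z\mapsto\mathcal Q_z$ that serves every menu.

This class is large. It contains Bayesian updating, prior-by-prior updating, and as-if optimization with any set estimate, and it does not impose the likelihood principle. One might therefore hope to improve on their results by choosing $\mathcal Q_z$ so that the ex ante guarantees of minimax regret approximately survive. We show how far this can go for menus with two options and linear payoffs.

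Our first contribution is an exact limit. There are $m$ sites, each with a treatment effect in $[-1,1]$, and a reform changes treatment at these sites at a known cost. Let $b$ be the smallest maximum bias of a $[-1,1]$-valued estimator of one site's effect. For large $m$, the best regret guarantee of a nonrandomized dynamically consistent criterion is $b$, and a point estimate attains it. With randomization, the best as-if criterion attains $b/2$, and we construct its set estimate.

Our second contribution covers randomization against arbitrary sets of priors. This case needs a different argument, because a reform that improves in every state can be adopted less often. We use this feature to construct a criterion that strictly outperforms every Bayesian and every as-if criterion. We then prove that the gain is never more than a constant factor. Thus regret can be made to vanish within the class of Lim and Park if and only if $b=0$.

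The table lists the best limiting guarantees. Its last column concerns an experiment with $N$ subjects in $m$ covariate cells, where $N/m\to\lambda$. Minimax regret there is at most $N^{-1/2}$ for every reform.

| Criterion | Independent sites | Covariate cells |
|---|---|---|
| Bayes, minimax loss, or nonrandomized minimax regret | $b$ | $e^{-\lambda}$ |
| Randomized as-if minimax regret | $b/2$ | $e^{-\lambda}/2$ |
| Randomized minimax regret, any sets of priors | between $\max\{c_0b,\,b^2/4\}$ and $b/2$ | between $e^{-\lambda}/4$ and $e^{-\lambda}/2$ |

Here $c_0>0$ is a universal constant.

### 1.1 Related Literature

The closest earlier result is in Section 4 of Ritov, Bickel, Gamst and Kleijn (2014), which refines Bickel and Ritov (2003). In a white noise model, they show that posterior means confined to bounded intervals are biased, so that some linear functional is not estimated at the parametric rate. The idea that coordinatewise biases accumulate along a suitable functional is theirs. We identify the exact resulting regret for an arbitrary dominated site model. We also cover multiple priors and randomization, under which decisions are not functions of any point estimate.

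Robins and Ritov (1997) prove a related impossibility for procedures that obey the likelihood principle, which we do not assume. Hoeffding (1984) studies the conflict between unbiasedness and range preservation. Andrews and Shapiro (2021) show that reports which respect parameter bounds can serve a heterogeneous audience poorly. Our Lemma 1 is a standard duality between bias and least favorable mixtures; see Polyanskiy and Wu (2019) for a general treatment.

On the decision-theoretic side, Grünwald and Halpern (2007) note that an ex ante minimax rule conditions on a prior that depends on the loss function. Aradillas Fernández et al. (2024) and Lim (2026) compare ex ante and conditional criteria for given sets of priors. We instead optimize over all belief correspondences. Andrews and Chen (2025) show that as-if decisions (Manski, 2021) are essentially complete for certifying loss in a given problem. Manski (2019, Section 5.4) asks about their welfare consequences and suggests not fixing the coverage probability in advance. Our optimal set estimate supports that suggestion, since its coverage can tend to zero.

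Section 2 sets out the model and Section 3 gives the main results. Sections 4 and 5 apply them, and Section 6 concludes. Proofs are in the appendix.

## 2 Model

### 2.1 Preliminaries

A *site model* consists of a set $\Omega$, sampling distributions $\{P_\omega\}_{\omega\in\Omega}$ dominated by a $\sigma$-finite measure $\nu$, and an effect $\tau:\Omega\to[-1,1]$. There are $m\ge3$ sites. The state is $\theta\in\Theta=\Omega^m$, and the data $z=(z_1,\dots,z_m)$ have independent coordinates $z_x\sim P_{\theta_x}$.

The vector of effects $\tau_\theta=(\tau(\theta_x))_x$ lies in $\mathcal T=[-1,1]^m$. We write

$$\langle w,t\rangle=\frac1m\sum_x w_xt_x,\qquad \|w\|=\frac1m\sum_x|w_x|,\qquad \varepsilon_m=\sqrt{\frac{\log m}{m}}.$$

A *reform* is a pair $(w,c)\in[-1,1]^m\times\mathbb R$, where $w_x$ is the change in the treated share at site $x$ and $c$ is the cost. The status quo pays zero. At effect vector $t$, the reform pays

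$$v_{w,c}(t)=\langle w,t\rangle-c .$$

Facing one reform, the DM picks an adoption probability $a\in\mathcal A$. In the *nonrandomized* case $\mathcal A=\{0,1\}$, and in the *randomized* case $\mathcal A=[0,1]$. If the true payoff is $y$, her regret is

$$r(a,y)=(1-a)y^++ay^-.$$

### 2.2 Ex Ante Decisions

An ex ante minimax regret DM selects a rule for the reform at hand. She guarantees

$$V^*=\sup_{w,c}\ \inf_{\delta}\ \sup_\theta\ \mathbb E_\theta\, r\big(\delta(z),v_{w,c}(\tau_\theta)\big).$$

A *threshold rule* adopts when an estimate $\hat y$ of the payoff is positive and rejects when it is negative. Its regret is at most $|\hat y-y|$. Hence $V^*=O(m^{-1/2})$ whenever the site effect has an unbiased estimator with bounded variance.

### 2.3 Interim Decisions

Beliefs matter only through the distribution of the effects. We therefore take $\mathcal Q_z$ to be any nonempty set of probability measures on $\mathcal T$, and define

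$$\rho_z(\varphi)=\sup_{q\in\mathcal Q_z}\mathbb E_q[\varphi].$$

We assume this is measurable in $z$ for each continuous $\varphi$. Every belief over $\Theta$ induces one over $\mathcal T$, so our lower bounds apply to beliefs over states. Our constructions correspond to beliefs over states when $\tau$ is onto, as it is for the covariate cells and Gaussian studies below.

**Definition 1.** A *dynamically consistent procedure* is a correspondence $z\mapsto\mathcal Q_z$ together with a measurable rule $\delta_{w,c}$ for each reform. It is *DC-MML* if, for all $(w,c,z)$,

$$\delta_{w,c}(z)\in\arg\max_{a\in\mathcal A}\ \inf_{q\in\mathcal Q_z}\mathbb E_q[a\,v_{w,c}],$$

and *DC-MMR* if, for all $(w,c,z)$,

$$\delta_{w,c}(z)\in\arg\min_{a\in\mathcal A}\ \rho_z\big(r(a,v_{w,c})\big).$$

A procedure must be of one of these two types. Its *guarantee* is

$$\bar R=\sup_{w,c}\ \sup_\theta\ \mathbb E_\theta\, r\big(\delta_{w,c}(z),v_{w,c}(\tau_\theta)\big).$$

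These are the interim problems of Lim and Park's minimax loss and minimax regret criteria. Their marginal distribution over the data does not affect the actions, so we omit it. Ties may be broken in any way, including one that depends on the reform.

When $\mathcal Q_z$ is a singleton, the two types coincide; this covers Bayesian and plug-in procedures. An *as-if* procedure is a DC-MMR procedure in which $\mathcal Q_z$ consists of all distributions on a set estimate $K_z\subseteq\mathcal T$.

## 3 The Regret of Dynamically Consistent Criteria

### 3.1 Preliminaries

Define the *range-preserving bias* of the site model by

$$b=\inf_{f:\ |f|\le1}\ \sup_{\omega\in\Omega}\ \big|\mathbb E_\omega f(z_1)-\tau(\omega)\big| .$$

It can be positive even when an unbiased estimator exists, because that estimator may leave $[-1,1]$.

The bias has a dual description. Let $G$ be a finitely supported distribution of a site state $\omega$ and a sign $s\in\{-1,1\}$. Given $(\omega,s)$, draw $z_1\sim P_\omega$, and set

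$$g(z_1)=\mathbb E[s\mid z_1],\qquad A=\mathbb E[s\,\tau(\omega)],\qquad B=\mathbb E|g(z_1)|,\qquad \beta=A-B. \tag{1}$$

If the signs are used as reform weights, $A$ is the gross value of the reform. The number $B$ is the largest average value that a belief based on the data alone can assign to it.

**Lemma 1.** The infimum defining $b$ is attained by some $f^*$, and $b=\sup_G\beta$.

*Proof.* See Appendix A.1.

### 3.2 Exact Limits

Let $\hat\tau(z)=(f^*(z_x))_x$.

**Theorem 1.** The following hold for every site model.

1. Every DC-MML procedure and every nonrandomized DC-MMR procedure has $\bar R\ge b-5\varepsilon_m$. The plug-in procedure, whose belief is the point mass at $\hat\tau(z)$, has $\bar R\le b+m^{-1/2}$.
2. Every randomized as-if procedure has $\bar R\ge b/2-3\varepsilon_m$. The one with set estimate
$$K_z=\{t\in\mathcal T:\ \|t-\hat\tau(z)\|\le b\}$$
has $\bar R\le b/2+m^{-1/2}$.

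*Proof.* See Appendix A.2.

Sampling error averages out across sites. Bias does not, because a reform's weights can be aligned with it. The optimal as-if DM responds by treating each payoff as partially identified in an interval of length at most $2b$. She then hedges with the fractional rule of Manski (2007).

### 3.3 Hedging Against General Sets of Priors

General sets of priors can do better than any set estimate.

**Proposition 1.** Let $\Omega=\{\pm\frac14,\pm1\}$ and $\tau(\omega)=\omega$. Suppose an effect of $\pm1$ is always observed, while an effect of $\pm\frac14$ is observed with probability $\frac15$ and is otherwise missing. Then $b=\frac1{20}$, so all Bayesian and as-if procedures have $\liminf_m\bar R\ge\frac1{40}$. However, there are randomized DC-MMR procedures, with beliefs over $\Theta$, for which $\limsup_m\bar R\le\frac1{64}$.

*Proof.* See Appendix A.3.

In this construction the reform determines which two priors are least favorable. The mixture that balances them is a function of an unbiased estimate of the payoff. The next result limits what any such device can achieve.

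**Theorem 2.** There is a universal constant $c_0>0$ such that, in every site model, every randomized DC-MMR procedure has

$$\bar R\ \ge\ \max\{c_0\,b,\ b^2/4\}-3\varepsilon_m .$$

*Proof.* See Appendix A.4.

The linear term gives the correct order in $b$. To see why it holds, note that small regret requires the adoption probability to move quickly as the cost crosses the break-even point. This forces the interim objective to be nearly flat in $a$ at that point. We construct a chain of reforms, ordered by dominance, each of which nearly breaks even under some explanation of the same data. A worst-case expectation cannot be nearly flat along the whole chain.

### 3.4 Discussion

The bounds rely on beliefs being common across menus, as they are in Lim and Park's representation theorems. A DM who builds a new confidence interval for each reform can escape them. When she does, our theorems show that no single correspondence $\mathcal Q_z$ represents her choices.

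Theorem 1 is asymptotically exact, while Theorem 2 is sharp only up to its constant. The proof gives $c_0=10^{-9}$, which we have not optimized, so the term $b^2/4$ is the more informative one at moderate $b$. We do not determine the exact limit for general sets of priors.

## 4 Application: Treatment Choice

### 4.1 Setup

Consider the random-assignment experiment of Stoye (2009), with covariates. There are $N$ independent subjects. Subject $j$ has a uniformly distributed covariate $X_j$, a treatment $T_j$ assigned by a fair coin, and a binary outcome $Y_j$ with conditional mean $\mu_{T_j}(X_j)$. The conditional effect is $\tau=\mu_1-\mu_0$. A reform consists of a function $w$ with $|w|\le1$ and a cost $c$, and it pays $\mathbb E[w(X)\tau(X)]-c$. Procedures and guarantees are defined as before.

### 4.2 Ex Ante Decision

The score $S_j=(2T_j-1)(2Y_j-1)\in\{-1,1\}$ has conditional mean $\tau(X_j)$. Thus $N^{-1}\sum_jw(X_j)S_j-c$ is unbiased for the payoff, with variance at most $1/N$. The associated threshold rule is a case of empirical welfare maximization (Kitagawa and Tetenov, 2018). It gives $V^*\le N^{-1/2}$, however rich the covariate is.

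### 4.3 Interim Decision

First let the covariate take $m$ values, with $\mu_0$ and $\mu_1$ unrestricted.

**Proposition 2.** Let $N,m\to\infty$ with $N/m\to\lambda\in[0,\infty)$. The infimum of $\bar R$:

1. tends to $e^{-\lambda}$ over DC-MML procedures, and over nonrandomized DC-MMR procedures;
2. tends to $e^{-\lambda}/2$ over randomized as-if procedures;
3. has all its limit points in $[e^{-\lambda}/4,\ e^{-\lambda}/2]$ over randomized DC-MMR procedures.

*Proof.* See Appendix A.5.

The number $e^{-\lambda}$ is the share of cells without a subject. Random sampling lets the ex ante DM extrapolate to these cells. A dynamically consistent DM cannot do so for all reforms at once.

**Remark 1 (Coverage).** The set estimate that attains part 2 is a ball of radius about $e^{-\lambda}$ around the cell means of the scores. If $\tau=0$, the cells with one subject already put the truth at distance about $\lambda e^{-\lambda}$ from the center. For $\lambda>1$, the coverage probability at this state therefore tends to zero.

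Next let $X$ be uniform on $[0,1]^d$. Fix $\alpha>0$ and let $k=\lceil\alpha\rceil-1$. Restrict the state space, and hence the beliefs, to states in which the order-$k$ partial derivatives of $\tau$ are $(\alpha-k)$-Hölder with constant one.

**Proposition 3.** For large $N$, the infimum of $\bar R$ over dynamically consistent procedures, with or without randomization, lies between two positive multiples of $N^{-\alpha/(2\alpha+d)}$. The multiples depend only on $\alpha$ and $d$.

*Proof.* See Appendix A.6.

Thus a dynamically consistent DM who compares only two policies pays the rate for estimating the entire effect function.

## 5 Application: Evidence Aggregation

### 5.1 Setup

There are $m$ independent studies $z_x\sim N(\tau_x,\sigma^2)$, with known $\sigma>0$ and effects $\tau_x\in[-1,1]$. The weights $w$ describe how a reform changes treatment in each study population.

### 5.2 Ex Ante Decision

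The threshold rule based on $\langle w,z\rangle-c$ gives $V^*\le\sigma/\sqrt m$.

### 5.3 Interim Decision

**Proposition 4.** In this model, $\frac18\min\{\sigma,1\}\le b\le\min\{\sigma,1\}$.

*Proof.* See Appendix A.7.

By Theorems 1 and 2, for fixed $\sigma\le1$ the best dynamically consistent guarantee stays of order $\sigma$ as $m\to\infty$. This is the standard error of a single study.

**Remark 2 (Known reforms).** Suppose a list $w^1,\dots,w^L$ of possible weights is known in advance. Choose $\hat\tau\in\mathcal T$ to minimize $\max_l|\langle w^l,\hat\tau-z\rangle|$. On the list, the plug-in rule has regret at most

$$2\,\mathbb E\max_l|\langle w^l,z-\tau\rangle|\le2\sigma\sqrt{2\log(2L)/m}.$$

So the obstruction disappears when beliefs can be tailored to subexponentially many weight vectors.

## 6 Conclusion

With many independent sites and beliefs that do not depend on the menu, the regret cost of dynamic consistency is governed by the bias of a range-preserving estimator. A point estimate is optimal without randomization, and a suitable set estimate halves its regret with randomization. General sets of priors can gain a further constant factor and no more. When the bias is positive and an unbiased estimator with bounded variance exists, none of these criteria comes within a bounded factor of minimax regret.

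## Appendix A: Proofs

The functional $\rho_z$ is monotone and sublinear, and $\rho_z(\varphi+k)=\rho_z(\varphi)+k$ for constants $k$. We drop the subscript $z$ when it is fixed, and write $\varepsilon=\varepsilon_m\ge m^{-1/2}$.

If $|c|>1$, the payoff has one strict sign on $\mathcal T$, so every procedure has zero regret. If $|c|\le1$, regret is at most $2$.

### A.1 Proof of Lemma 1

We use the minimax theorem of Fan (1953). It gives $\min\sup=\sup\min$ for a function that is affine in each of two arguments on convex sets, provided the minimizing argument ranges over a compact Hausdorff set and the function is continuous in it.

Apply it to $(f,G)\mapsto\mathbb E_G[s(\tau(\omega)-\mathbb E_\omega f)]$, with $f$ in the weak-$*$ compact unit ball of $L^\infty(\nu)$. The supremum over $G$ is the maximum bias of $f$. The minimum over $f$ is $A-\max_f\mathbb E[g(z_1)f(z_1)]=A-B$. ∎

### A.2 Proof of Theorem 1

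We first associate a reservation cost with each weight vector.

**Lemma A.1.** For every procedure there is a function $p_z(w)$, measurable in $z$, such that

$$|p_z(w)-p_z(w')|\le\|w-w'\|,\qquad p_z(w)+p_z(-w)\le0.$$

Moreover, if $c>p_z(w)$, then a DC-MML procedure rejects, and a DC-MMR procedure satisfies $\rho_z(v_{w,c}^+)<\rho_z(v_{w,c}^-)$.

*Proof.* For DC-MML, take $p_z(w)=\inf_{q\in\mathcal Q_z}\mathbb E_q\langle w,t\rangle$.

For DC-MMR, let $h(v)=\rho(v^+)-\rho(v^-)$. This functional is odd and monotone. The map $c\mapsto h(v_{w,c})$ is continuous and nonincreasing, and it takes both signs.

Its zero is unique. Suppose instead that $h(v)=h(v')=0$, where $v'=v+\eta$ and $\eta>0$. Then

$$\rho(v^-)=\rho(v^+)\le\rho(v'^+)=\rho(v'^-)\le\rho(v^-),$$

so all four numbers are equal. If $H>0$ bounds $v$ from above, then $v'^+\ge(1+\eta/H)v^+$, so their common value is zero. This contradicts $v'^++v^-\ge\eta$.

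Let $p_z(w)$ be this zero. It is odd in $w$. It is Lipschitz because $v_{w',\,c-\|w-w'\|}\ge v_{w,c}$. It is measurable because $p_z(w)\ge c$ exactly when $h(v_{w,c})\ge0$. ∎

Fix $G$ as in (1). Draw $(\theta_x,s_x)$ independently from $G$, and then draw $z$ from its distribution under $\theta$.

**Lemma A.2.** Let $c_*=B+2\varepsilon$. Then $\mathbb P(p_z(s)\ge c_*)\le2\varepsilon$.

*Proof.* Given $z$, the signs $s_x$ are independent with means $g_x=g(z_x)$. Generate them from independent uniform variables $U_x$, setting $s_x=1$ when $U_x\le(1+g_x)/2$. Generate $s'$ in the same way from the variables $1-U_x$. Then $s'$ has the same conditional law as $s$, and $\mathbb E[|s_x+s'_x|\mid z]=2|g_x|$. By Lemma A.1,

$$p_z(s)+p_z(s')\le p_z(s)+p_z(-s)+\|s+s'\|\le\|s+s'\|.$$

Hence $\mathbb E[p_z(s)\mid z]\le\|g\|$.

Now use McDiarmid's (1989) inequality. If changing any one of $m$ independent arguments changes a function by at most $2/m$, the function exceeds its mean by $\varepsilon$ or more with probability at most $e^{-m\varepsilon^2/2}$. Here this equals $m^{-1/2}\le\varepsilon$. Apply the inequality to $p_z(s)$ given $z$, and then to $\|g\|$, whose mean is $B$. ∎

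**Lower bounds.** The variable $\langle s,\tau_\theta\rangle$ has mean $A$ and variance at most $1/m$. Since $r(a,y)\ge(1-a)y$, every fixed cost $c$ satisfies

$$\bar R\ \ge\ \mathbb E\big[(1-\delta_{s,c}(z))(\langle s,\tau_\theta\rangle-c)\big]\ \ge\ (A-c)\,\mathbb E[1-\delta_{s,c}(z)]-\varepsilon. \tag{2}$$

Assume $\beta>2\varepsilon$, as otherwise the bounds below are trivial. Take $c=c_*$.

On the event $p_z(s)<c_*$, the procedures in part 1 reject. Therefore

$$\bar R\ge(\beta-2\varepsilon)(1-2\varepsilon)-\varepsilon\ge\beta-5\varepsilon. \tag{3}$$

An as-if procedure minimizes $\max\{(1-a)\rho(v^+),\,a\rho(v^-)\}$. On the same event, its unique optimum is $a=\rho(v^+)/(\rho(v^+)+\rho(v^-))<\frac12$. Therefore

$$\bar R\ge\tfrac12(\beta-2\varepsilon)(1-2\varepsilon)-\varepsilon\ge\beta/2-3\varepsilon. \tag{4}$$

Take the supremum over $G$ and use Lemma 1.

**Upper bounds.** These follow from the next lemma with $\bar b=b$ and $\eta=m^{-1/2}$. The lemma does not require independent sites.

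**Lemma A.3.** Let $\hat\tau(z)\in\mathcal T$. Suppose that, in every state, each coordinate of $\hat\tau$ has bias at most $\bar b$, and $\operatorname{Var}\langle w,\hat\tau\rangle\le\eta^2$ for all $w\in[-1,1]^m$. Then the plug-in procedure has $\bar R\le\bar b+\eta$. The randomized as-if procedure with $K_z=\{t\in\mathcal T:\|t-\hat\tau\|\le\bar b\}$ has $\bar R\le\bar b/2+\eta$.

*Proof.* The plug-in regret is at most $|\langle w,\hat\tau-\tau_\theta\rangle|$, which gives the first claim.

For the second, let $[\underline v,\overline v]$ be the range of $v_{w,c}$ on $K_z$, so that $\overline v-\underline v\le2\bar b$. The minimized worst-case regret on this interval is zero unless $\underline v<0<\overline v$. In that case it equals $\overline v|\underline v|/(\overline v-\underline v)\le\bar b/2$. Since $r(a,\cdot)$ is 1-Lipschitz, it suffices to show that the expected distance from the true payoff to the interval is at most $\eta$.

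Start at $\hat\tau$ and take the coordinates with $w_x\ne0$ in decreasing order of $|w_x|$. Move each in turn toward $\operatorname{sgn}(w_x)$ until it arrives there, stopping altogether when the total distance reaches $\bar b$. Call the result $t^*\in K_z$.

For $\ell\in[0,1]$, let $w^\ell_x=\operatorname{sgn}(w_x)\mathbf 1\{|w_x|>\ell\}$. The support of $w^\ell$ is an initial segment of our ordering, so

$$\langle w^\ell,t^*-\hat\tau\rangle=\min\{\bar b,\ \|w^\ell\|-\langle w^\ell,\hat\tau\rangle\}.$$

Put $\xi_\ell=|\langle w^\ell,\hat\tau-\mathbb E_\theta\hat\tau\rangle|$. The quantity $\langle w^\ell,\tau_\theta-\hat\tau\rangle$ is at most $\bar b+\xi_\ell$, and also at most $\|w^\ell\|-\langle w^\ell,\hat\tau\rangle$. Hence $\langle w^\ell,\tau_\theta-t^*\rangle\le\xi_\ell$.

Since $w=\int_0^1w^\ell\,d\ell$, the true payoff is at most $\overline v+\int_0^1\xi_\ell\,d\ell$. Replacing $w$ by $-w$ shows that it is at least $\underline v-\int_0^1\xi_\ell\,d\ell$. Finally, $\mathbb E_\theta\xi_\ell\le\eta$. ∎

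### A.3 Proof of Proposition 1

Any $f$ with $|f|\le1$ has $\mathbb E_{1/4}f-\mathbb E_{-1/4}f\le\frac25$, so $b\ge\frac1{20}$. Equality is attained by taking $f$ to be the sign of the observation, and zero when the observation is missing. Let $\hat\tau_x=f(z_x)$.

**The beliefs.** Let $O$ be the set of missing sites and $S$ the set of sites showing $\pm\frac14$. For $\xi\in\{-1,1\}^O$, let $q_\xi$ have two atoms, both equal to the observed effects outside $O\cup S$:

- with probability $\frac9{10}$, the effects are $\xi/4$ on $O$ and $\hat\tau$ on $S$;
- with probability $\frac1{10}$, the effects are $-\xi$ on $O$ and $-\hat\tau$ on $S$.

Both atoms lie in $\Theta$. They need not be compatible with the data, which the criterion does not require. Let $\mathcal Q_z$ be the convex hull of the $q_\xi$.

For a reform $(w,c)$, define

$$W=\frac1m\sum_{x\in O}|w_x|,\qquad V=\frac1m\sum_{x\in S}w_x\hat\tau_x,\qquad e=\langle w,\hat\tau\rangle-c.$$

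The payoffs at the two atoms are $X/4+e$ and $-X+e-2V$, where $X=m^{-1}\sum_{O}w_x\xi_x\in[-W,W]$. Write $\gamma=2a-1$, so that $2r(a,y)=|y|-\gamma y$. Expected regret is convex in $X$, so only the two priors with $X=\pm W$ matter.

**Reduction to a deterministic problem.** In any state, $W$, $V$ and $e$ have variances at most $1/m$. Their means satisfy $|\mathbb EV|\le\mathbb EW/4$ and $\mathbb EW\le\frac45$, and the true payoff is $\mathbb Ee+\mathbb EV/4$.

Take reforms with $|c|\le1$ and states that approach $\limsup_m\bar R$. Pass to a subsequence along which the three means converge. The interim objective is jointly continuous in $(\gamma,W,V,e)$. Hence the chosen $\gamma$ approaches, in probability, the set of minimizers at the limit.

It therefore suffices to bound the regret of every minimizer when $|V|\le W/4$, $W\le\frac45$, and the true payoff is $y=e+V/4$. By symmetry, assume $y>0$.

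**The deterministic problem.** The two relevant priors give mean payoffs $M\pm W/8$, where

$$M=e-V/5=y-9V/20>-W/8.$$

If $M>W/8$, both means are positive. Then $\gamma=1$ and regret is zero.

Otherwise $W>0$ and $|M|\le W/8$. It follows that $|e|\le7W/40<W/4$ and $|e-2V|<W$, which determines the sign of the payoff at each atom. Twice the interim objective is then

$$\tfrac{13}{40}W-\gamma M+\big|\tfrac45y-\tfrac18\gamma W\big| .$$

This is strictly decreasing for $\gamma<32y/(5W)$. Every minimizer thus has $\gamma\ge\min\{1,8y\}$, and its regret is at most $\frac12y(1-8y)^+\le\frac1{64}$. ∎

### A.4 Proof of Theorem 2

Fix $G$ with $\beta>0$. We prove both bounds with $\beta$ in place of $b$, and Lemma 1 then gives the theorem.

**The quadratic bound.** Suppose $\beta>2\varepsilon$, and set $\eta=(\beta-2\varepsilon)/2$. Let $v_*=v_{s,c_*}$ and $v=v_*-\eta$. Since $v_*\le1-B$ and $\eta\le 1-B$, we have $v^+\le(1-\frac{\eta}{1-B})v_*^+$.

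On the event $p_z(s)<c_*$, we have $\rho(v_*^+)<\rho(v_*^-)\le\rho(v^-)$. Any optimal action $a$ for $v$ therefore satisfies

$$a\rho(v^-)\le\rho(r(a,v))\le\rho(v^+)\le\Big(1-\frac{\eta}{1-B}\Big)\rho(v^-),$$

with $\rho(v^-)>0$. So $1-a\ge\eta/(1-B)$. Apply (2) with $c=c_*+\eta$, and use $\beta\le1-B$:

$$\bar R\ \ge\ \frac{\eta^2(1-2\varepsilon)}{1-B}-\varepsilon\ \ge\ \frac{\beta^2}{4(1-B)}-3\varepsilon. \tag{5}$$

The final bound is trivial when $\beta\le2\varepsilon$.

**The linear bound.** With $\gamma=2a-1$, the procedure minimizes $J_z(\gamma,v)=\rho_z(|v|-\gamma v)$ over $\gamma\in[-1,1]$. This function is convex in $\gamma$, and $(1+|\gamma|)$-Lipschitz in $v$ in the supremum norm. Measure its departure from flatness by

$$D_z(v)=\max_{|\gamma|\le1/2}J_z(\gamma,v)-J_z(0,v).$$

The functional $D_z$ is nonnegative, even and 3-Lipschitz. Also $D_z(v_{w,c})$ is measurable in $z$ and continuous in $(w,c)$, hence jointly measurable.

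The first lemma shows that small regret forces flatness at the break-even cost.

**Lemma A.4.** Fix $w$ and $\theta$, and let $v(t)=\langle w,t-\tau_\theta\rangle$. Then $P_\theta(D_z(v)>y)\le24\bar R/y$ for all $y>0$.

*Proof.* Let $\eta=y/3$, and let $\gamma_\pm$ be the choices for the reforms $v\pm\eta$. Their true payoffs are $\pm\eta$. By Markov's inequality, each of the events $\gamma_+<\frac12$ and $\gamma_->-\frac12$ has probability at most $4\bar R/\eta$. Optimality gives

$$J(\gamma_\pm,v)\le J(\gamma_\pm,v\pm\eta)+2\eta\le J(0,v\pm\eta)+2\eta\le J(0,v)+3\eta.$$

Outside the two events, $[-\frac12,\frac12]\subseteq[\gamma_-,\gamma_+]$. Convexity then gives $D(v)\le3\eta$. ∎

The second lemma shows that flatness cannot hold along a regular increasing chain.

**Lemma A.5.** Let $(v_k)_{k\in\mathbb Z}$ be uniformly bounded continuous functions on $\mathcal T$. Suppose that, pointwise and for all $k$,

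$$0\le\tfrac23(v_k-v_{k-1})\le v_{k+1}-v_k\le\tfrac32(v_k-v_{k-1}). \tag{6}$$

Then

$$\min_{\mathcal T}(v_1-v_{-1})\le23\sum_k(9/11)^{|k|}D(v_k).$$

*Proof.* By (6), at each point $v_k$ is a convex combination of $v_{k+1}$ and $v_{k-1}$ with weights in $[0.4,0.6]$. For $p\in[0.45,0.55]$, it follows that

$$|v_k-pv_{k+1}-(1-p)v_{k-1}|\le0.15\,(v_{k+1}-v_{k-1}).$$

By the triangle inequality,

$$|v_k|+\frac{v_{k+1}-v_{k-1}}{20}\le p\Big(|v_{k+1}|+\frac{v_{k+1}}{5p}\Big)+(1-p)\Big(|v_{k-1}|-\frac{v_{k-1}}{5(1-p)}\Big).$$

Both $\frac1{5p}$ and $\frac1{5(1-p)}$ are below $\frac12$. Write $\Phi_k=\rho(|v_k|)$ and $D_k=D(v_k)$. Applying $\rho$ gives

$$\Phi_k+\tfrac1{20}\min_{\mathcal T}(v_{k+1}-v_{k-1})\le p(\Phi_{k+1}+D_{k+1})+(1-p)(\Phi_{k-1}+D_{k-1}). \tag{7}$$

Use $p=p_k$, where $p_k=0.45$ for $k>0$, $p_0=0.5$, and $p_k=0.55$ for $k<0$. Let $\pi_0=0.9$ and $\pi_k=(9/11)^{|k|}$ for $k\ne0$. Then $\pi_kp_k=\pi_{k+1}(1-p_{k+1})$. So $\pi$ is a finite stationary measure for the random walk that steps up from $k$ with probability $p_k$.

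Multiply (7) by $\pi_k$ and sum over $k$. The bounded terms $\Phi_k$ cancel by stationarity. Keeping only the $k=0$ term on the left leaves

$$\tfrac{0.9}{20}\min_{\mathcal T}(v_1-v_{-1})\le\sum_k\pi_kD_k,$$

which implies the claim. ∎

*Step 1: constructing a chain.* For $|u|\le\frac1{20}$, consider the distribution function $F_u(w)=w-uw(1-w)$ on $[0,1]$. It is affine in $u$, and its mean is $\frac12+\frac u6$. For $U\in(0,1)$, let $\Psi(u,U)=F_u^{-1}(U)$. Implicit differentiation gives

$$\partial_u\Psi=\frac{\Psi(1-\Psi)}{1+u(2\Psi-1)}>0,\qquad
\big|\partial_u\log\partial_u\Psi\big|=\frac{|2(1-2\Psi)-2u\,\partial_u\Psi|}{1+u(2\Psi-1)}\le3. \tag{8}$$

Let $u_k=\operatorname{sgn}(k)\big(1-(4/5)^{|k|}\big)/20$. The gaps $u_{k+1}-u_k$ are at most $\frac1{100}$. Consecutive gaps have ratios in $[\frac45,\frac54]$, and $u_1-u_{-1}=\frac1{50}$.

Draw $z$ as in Appendix A.2 and let $g_x=g(z_x)$. Independently, draw i.i.d. uniform variables $U_x$. With $\bar\tau=\mathbb E_G\tau(\omega)$, define

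$$w_x^k=\Psi(u_kg_x,U_x),\qquad C_k=\frac1m\sum_x\operatorname{sgn}(g_x)(w_x^k-U_x)+\frac{u_k\beta}6+\frac{\bar\tau}2,$$

and let $v_k(t)=C_k-\langle w^k,t\rangle$. These functions are uniformly bounded, and

$$v_{k+1}(t)-v_k(t)=\frac1m\sum_x|w_x^{k+1}-w_x^k|\,\big(1-\operatorname{sgn}(g_x)t_x\big)+\frac{(u_{k+1}-u_k)\beta}6 .$$

Every term on the right is nonnegative. By (8) and the mean value theorem, each term changes from one $k$ to the next by a factor in $[\frac45e^{-0.06},\frac54e^{0.06}]\subset[\frac23,\frac32]$. Thus (6) holds, and $v_1-v_{-1}\ge\beta/300$. Lemma A.5 gives, for every realization,

$$\frac{\beta}{300}\le23\sum_k(9/11)^{|k|}D_z(v_k). \tag{9}$$

*Step 2: each member of the chain nearly breaks even.* Fix $k$. The variable $C_k$ has variance at most $1/m$ and mean

$$\bar c_k=\frac{u_kB}6+\frac{u_k\beta}6+\frac{\bar\tau}2=\frac{u_kA}6+\frac{\bar\tau}2.$$

Consider a second way to generate weights. Draw $(\theta,s,z)$ as before, and then draw the $w_x$ independently from $F_{u_ks_x}$. This construction has three properties.

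- Because $F_u$ is affine in $u$, the $w_x$ are independent given $z$ with distributions $F_{u_kg_x}$. So $(z,w)$ has the same law as $(z,w^k)$.
- Given $(\theta,w)$, the data have distribution $P_\theta$. So Lemma A.4 applies conditionally.
- The break-even cost $V=\langle w,\tau_\theta\rangle$ has variance at most $1/m$. Its mean is $\mathbb E_G[(\frac12+\frac{u_ks}6)\tau(\omega)]=\bar c_k$.

Since $D_z$ is even and 3-Lipschitz, these properties give

$$\begin{aligned}
\mathbb P(D_z(v_k)>3y)&\le\mathbb P(3|C_k-\bar c_k|>y)+\mathbb P(D_z(v_{w,\bar c_k})>2y)\\
&\le\frac{3}{y\sqrt m}+\mathbb P(3|V-\bar c_k|>y)+\mathbb P(D_z(v_{w,V})>y)\\
&\le\frac{24\bar R+6m^{-1/2}}{y}.
\end{aligned}$$

Equivalently, $\mathbb P(D_z(v_k)>y)\le M/y$, where $M=72\bar R+18m^{-1/2}$.

*Step 3: combining the bounds.* Since $\sum_k(10/11)^{|k|}=21$, a union bound shows that, with probability at least $\frac1{22}$,

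$$D_z(v_k)\le22M(11/10)^{|k|}\quad\text{for all }k.$$

On this event, (9) and $\sum_k(9/10)^{|k|}=19$ give $\beta/300\le23\cdot22\cdot19\,M$. Hence $\bar R\ge10^{-9}\beta-\frac14m^{-1/2}$. ∎

### A.5 Proof of Proposition 2

**Upper bounds.** Let $\hat\tau_x$ be the mean score in cell $x$, and zero if the cell is empty. Its bias is at most $(1-1/m)^N\to e^{-\lambda}$. Replacing one subject changes $\langle w,\hat\tau\rangle$ by at most $4/m$. The Efron–Stein inequality therefore bounds its variance by $8N/m^2\to0$. Apply Lemma A.3.

**Lower bounds.** Fix $\lambda'>\lambda$, and restrict each cell to the two states $(\mu_0,\mu_1)\in\{(0,1),(1,0)\}$. Let subjects arrive in each cell by an independent Poisson process of rate $\lambda'$ on $[0,1]$, with arrival times recorded. This is a site model.

Given a procedure for $N$ subjects, apply it to the first $N$ arrivals, or to a fixed sample if there are fewer. This yields a procedure of the same type in the site model. Conditional on there being enough arrivals, the first $N$ form an i.i.d. sample. The probability of too few tends to zero, so the guarantee rises by at most $o(1)$.

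Let $G$ make the two cell states equally likely, with $s=\tau(\omega)$. A single subject reveals the cell's state. Hence $A=1$, $B=1-e^{-\lambda'}$ and $\beta=1-B=e^{-\lambda'}$. Inequalities (3), (4) and (5) give the limiting lower bounds $\beta$, $\beta/2$ and $\beta/4$. Let $\lambda'\downarrow\lambda$. ∎

### A.6 Proof of Proposition 3

Partition $[0,1]^d$ into $m=h^{-d}$ cubes of side $h$. Constants depend only on $\alpha$ and $d$.

**Upper bound.** Take an orthonormal basis for the piecewise polynomials of degree at most $k$. Estimate the coefficient of $\tau$ on each basis function $\phi$ by $N^{-1}\sum_j\phi(X_j)S_j$. These estimates are unbiased, with variances at most $1/N$. By Taylor's theorem, the resulting estimator $\tilde\tau$ has

$$\mathbb E\|\tilde\tau-\tau\|_{L^2}^2\le C(h^{-d}/N+h^{2\alpha}).$$

From a countable dense subset of the Hölder class, choose the first element whose distance to $\tilde\tau$ is within $1/N$ of the infimum. Its error is at most $2\|\tilde\tau-\tau\|_{L^2}+1/N$, and this error bounds the regret of the plug-in procedure. Take $h\asymp N^{-1/(2\alpha+d)}$.

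**Lower bound.** Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$ and $|\psi|\le1$, orthogonal to all polynomials of degree at most $k$. A rescaled derivative of order $k+1$ of a bump function will do. Let $\psi_x$ be its copy on cube $x$, obtained by translating and rescaling the argument.

Taylor's theorem gives $|\int\psi_x\tau|\le C_1h^{\alpha+d}$ throughout the Hölder class. Therefore

$$t_x(\tau)=\frac{1}{C_1h^{\alpha+d}}\int\psi_x\tau$$

defines a map from the whole state space into $\mathcal T$. The reform with weights $\sum_xw_x\psi_x$ and cost $C_1h^\alpha c$ pays $C_1h^\alpha v_{w,c}(t(\tau))$. Both criteria are invariant to positive rescaling of payoffs. Pushing the beliefs forward by $t$ thus gives a procedure of the same type for the reforms $v_{w,c}$.

Now restrict the true state to

$$\tau=c_1h^\alpha\sum_x\omega_x\psi_x,\qquad \mu_1=\frac{1+\tau}2,\qquad\mu_0=\frac{1-\tau}2,\qquad\omega\in\{-1,1\}^m.$$

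The order-$k$ derivatives of $\tau$ are $O(c_1h^{\alpha-k})$, with Lipschitz constants $O(c_1h^{\alpha-k-1})$. So these states lie in the class for a small constant $c_1\le\frac12$. At these states $t_x=\kappa\omega_x$, where $\kappa=c_1\int\psi^2/C_1\in(0,1]$.

Pass to Poisson arrivals as in Appendix A.5, with total rate $2N$. The cubes become independent sites with two states each. The Kullback–Leibler divergence between the two site distributions is at most $CNh^{2\alpha+d}$.

Choose $h\asymp N^{-1/(2\alpha+d)}$ with a small enough constant that, by Pinsker's inequality, their total variation distance is at most $\kappa/2$. Any $f$ with $|f|\le1$ then has $\mathbb E_+f-\mathbb E_-f\le\kappa$, whereas the two effects differ by $2\kappa$. Hence $b\ge\kappa/2$.

Since $m\to\infty$, Theorems 1 and 2 give $\bar R\ge C_1h^\alpha(\kappa^2/16-o(1))$. ∎

### A.7 Proof of Proposition 4

Clipping $z_1$ to $[-1,1]$ gives bias at most $\sigma$, and the zero estimator has bias at most $1$.

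For the lower bound, let $\ell=\min\{\sigma,1\}$. For $j=0,1,2$, let $\phi_j$ be the $N(1-j\ell,\sigma^2)$ density and let $M_j=\int(1-f^*)\phi_j$. Then $M_j\ge0$ and $|M_j-j\ell|\le b$.

We have $\phi_1^2=e^{\ell^2/\sigma^2}\phi_0\phi_2$ and $1-f^*\ge0$. The Cauchy–Schwarz inequality therefore gives $M_1^2\le e\,M_0M_2$. If $b\le\ell/8$, this implies $49\le17e$, which is false. ∎
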